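# Approximation thresholds for the network maintenance problem with uncapacitated repair and unlimited crews

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every arc of a network wears out with the flow that it carries, and can be renewed by shutting it for one period. For a single arc, the largest total flow can be computed in polynomial time. We consider arbitrary networks with one origin, one destination and no limit on the number of simultaneous repairs. The simplest plan treats the network as one arc and repairs everything at the same time. We ask how much can be gained by staggering the repairs, and how much of this gain an efficient algorithm can guarantee.

We answer the first question exactly. In the worst case, the best *synchronised* solution achieves $2/3$ of the optimal long-run throughput. Over $T\ge2$ periods the fraction is again $2/3$, unless $T\equiv2\pmod 3$, when it is $2/3-1/(3T)$. We also find the long-run fraction for every range of arc lifetimes.

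The best synchronised solution can be computed in polynomial time, and we prove that improving any of these guarantees by a constant is NP-hard. The reduction turns an example in which staggering helps into a hardness result with the same gap. It also shows that, unless P = NP, the known ratio $(T-1)/T$ for scheduling unit time arc shutdowns is best possible for every fixed $T\ge2$. For networks of bounded treewidth we give an approximation scheme.

**Keywords:** *Network maintenance, scheduling, approximation algorithms, hardness of approximation*

## 1 INTRODUCTION

In the network maintenance problem of Charkhgard et al. (2017), the assets of an infrastructure network must be shut in order to be repaired. Charkhgard et al. (2019) solve the case of one arc with uncapacitated repair. We keep their model of an arc and allow any network. We assume that there are enough crews to repair any set of arcs in the same period.

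A *network* $N$ is a digraph with arc set $A$, an origin $o$ without incoming arcs and a destination $d$ without outgoing arcs. Parallel arcs are allowed. Arc $a$ has a flow capacity $u_a$, an inventory bound $C_a$ and an initial inventory $\sigma_a$. These are rational numbers with $0<u_a\le C_a$ and $0\le\sigma_a\le C_a$. The inventory is the amount of flow that the arc can still carry before it breaks. We call $C_a/u_a$ the *lifetime* of $a$, and we call $N$ *new* if $\sigma_a=C_a$ for all $a$.

For $a\in A$ and $t\in[T]=\{1,\dots,T\}$, let $\theta_{a,t}$ be the flow, $x_{a,t}$ the amount of repair and $s_{a,t}$ the closing inventory, and let $y_{a,t}$ indicate a repair. The problem is

$$
\begin{aligned}
\text{Maximise }\ &\sum_{t\in[T]}F_t &&&(1)\\
\text{subject to: }\ &(\theta_{a,t})_{a\in A}\text{ is an }o\text{–}d\text{ flow of value }F_t && t\in[T], &(2)\\
&0\le\theta_{a,t}\le u_a(1-y_{a,t}) && a\in A,\ t\in[T], &(3)\\
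&s_{a,t}=s_{a,t-1}-\theta_{a,t}+x_{a,t},\quad s_{a,0}=\sigma_a && a\in A,\ t\in[T], &(4)\\
&0\le x_{a,t}\le C_ay_{a,t} && a\in A,\ t\in[T], &(5)\\
&0\le s_{a,t}\le C_a,\quad y_{a,t}\in\{0,1\} && a\in A,\ t\in[T]. &(6)
\end{aligned}
$$

Constraints (3)–(6) are the single-arc model, and Constraint (2) links the arcs. We write $f(N,T)$ for the optimal value and $\bar f(N)=\lim_{T\to\infty}f(N,T)/T$ for the long-run throughput.

A single arc stops all flow whenever it is repaired. A network can be run in the same way, but it can also send flow around an arc that is shut. Our main result is that, unless P = NP, this freedom does not improve the ratio that a polynomial-time algorithm can guarantee. An algorithm has *ratio* $\gamma$ if it returns a value between $\gamma$ times the optimum and the optimum. Each ratio below is achieved in polynomial time by repairing all arcs together, and every larger constant ratio is NP-hard to achieve.

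| Instances | Objective | Best ratio |
|---|---|---|
| fixed $T\ge3$, $T\not\equiv2\pmod3$ | $f$ | $2/3$ |
| fixed $T\equiv2\pmod3$ | $f$ | $2/3-1/(3T)$ |
| new networks, $T$ part of the input | $f$ | $2/3$ |
| lifetimes at least a fixed integer $p\ge1$ | $\bar f$ | $(p+1)/(p+2)$ |
| lifetimes in a fixed range $[\alpha,\beta]$ | $\bar f$ | $\gamma(\alpha,\beta)$, see (8) |

The closest earlier work is by Boland et al. (2014). In their problem there is no wear, and each arc in a given set must be shut for exactly one period. They prove strong NP-hardness, and they show that shutting all of these arcs together has ratio $(T-1)/T$. They also give an example in which this analysis is tight. We show that no polynomial-time algorithm has a better constant ratio unless P = NP. Boland et al. (2016) give approximation schemes for that problem on series-parallel networks. Abed et al. (2019) prove inapproximability results for prescribed jobs with time windows, with connectivity as the objective.

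The single-arc model is related to the warehouse problem with complementarity constraints, studied by Wolsey and Yaman (2018) and Bansal and Günlük (2023). These papers concern one storage unit. According to Charkhgard et al. (2019), further special cases of the network maintenance problem appear in Charkhgard (2019), which we have not seen. We know of no earlier approximation results for general networks in the present model.

Our reduction borrows two ideas. It starts from a weak form of the hypergraph hardness results of Dinur et al. (2005) and Guruswami and Lee (2018). It then enlarges a small gap by substituting an instance into itself, as Karger et al. (1997) do for longest paths. The new ingredient is a network in which substitution forces the repairs to be synchronised. The outcome resembles the conversion of gap examples into hardness results by Raghavendra (2008), but it does not use the Unique Games Conjecture.

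Section 2 introduces synchronised solutions and determines their worst-case quality. Section 3 contains the hardness results. Section 4 treats networks of bounded treewidth, and Section 5 lists open questions.

## 2 SYNCHRONISED SOLUTIONS

**Definition 1.** A solution is *synchronised* if in every period either all arcs or no arcs are under repair. The largest value of a synchronised solution is denoted by $g(N,T)$, and $\bar g(N)=\lim_{T\to\infty}g(N,T)/T$.

We call $F=(F_1,\dots,F_T)$ the *throughput vector* of a solution. For rational $\lambda>0$, the *multiple* $\lambda N$ of a network or an arc is obtained by multiplying all $u_a$, $C_a$ and $\sigma_a$ by $\lambda$. This multiplies the feasible flows by $\lambda$.

We may assume that every repair restores the inventory to $C_a$. Flows satisfying (3) are then feasible for arc $a$ if and only if they sum to at most $\sigma_a$ before the first repair, and to at most $C_a$ in every later stretch without a repair.

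**Observation 1.** *A solution stays feasible if the flow in a period is replaced by an arcwise smaller flow, or if all arcs are repaired in a period without flow. In particular, a solution whose repairs all lie in periods without flow has value at most $g(N,T)$.*

To *close* a period is to delete its flow and repair all arcs. For a new network, splitting a solution, and joining two solutions by a closed period, give
$$f(N,T+T')\le f(N,T)+f(N,T')\le f(N,T+T'+1).$$
The same holds for $g$. Since closing the first period makes any network new, we obtain the following.

**Observation 2.** *The limits $\bar f(N)$ and $\bar g(N)$ exist and do not depend on the initial inventories. If $N$ is new, then*
$$\frac{f(N,T)}{T+1}\le\bar f(N)\le\frac{f(N,T)}{T},\qquad \frac{g(N,T)}{T+1}\le\bar g(N)\le\frac{g(N,T)}{T}.\tag{7}$$

For an integer $k\ge0$, let $\phi(k)$ be the maximum value of a static $o$–$d$ flow with capacities $\min\{ku_a,C_a\}$. Define $\phi_\sigma(k)$ in the same way with capacities $\min\{ku_a,\sigma_a\}$. By the max-flow min-cut theorem, both functions are minima of concave functions of $k$, and so they are concave.

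**Lemma 1.** *The value $g(N,T)$ is the maximum of $\phi_\sigma(k_0)+\phi(k_1)+\dots+\phi(k_n)$ over non-negative integers $n,k_0,\dots,k_n$ with $n+k_0+\dots+k_n=T$. Consequently $\bar g(N)=\max_{k\ge1}\phi(k)/(k+1)$.*

*Proof.* A set of $n$ closed periods divides the other periods into blocks of lengths $k_0,\dots,k_n$. The sum of the flows in a block respects the capacities that define $\phi_\sigma(k_0)$ or $\phi(k_i)$. Conversely, a static flow with these capacities can be spread evenly over the block. For the last claim, note that a block of length $k$ and the closed period before it occupy $k+1$ periods. $\square$

**Proposition 1.** *A best synchronised solution can be found with $O(\log^2(T+1))$ maximum flow computations. It is described by at most three static flows and their multiplicities.*

*Proof.* Extend $\phi$ and $\phi_\sigma$ linearly between consecutive integers. For given $n\ge1$ and $k_0$, concavity allows us to choose $k_1,\dots,k_n$ differing by at most one. The value is then
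$$h(n,k_0)=\phi_\sigma(k_0)+n\,\phi\!\left(\frac{T-n-k_0}{n}\right).$$
The perspective of a concave function is concave, so $h$ is jointly concave in the real variables $n$ and $k_0$. For integer $n$ it is linear in $k_0$ between consecutive integers, so its maximum over $k_0\in[0,T-n]$ is attained at an integer. This maximum is a concave function of $n$. Two nested binary searches therefore find the best pair, which we compare with the case $n=0$. $\square$

On a single arc every solution is synchronised, so the long-run throughput is
$$\rho(u,C)=\max_{k\ge1}\frac{\min\{ku,C\}}{k+1}.$$
The candidates $k=\lfloor C/u\rfloor$ and $k=\lfloor C/u\rfloor+1$ correspond to the two loops in the digraph of Charkhgard et al. (2019). Write $\rho(\ell)=\rho(1,\ell)$ and $\rho(\infty)=1$. For $1\le\alpha\le\beta$, with $\alpha$ rational and $\beta$ rational or infinite, put
$$u^*=\frac1{\rho(\beta)},\qquad C^*=\frac{\alpha}{\rho(\alpha)},\qquad\gamma(\alpha,\beta)=\rho(u^*,C^*).\tag{8}$$
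For example, $\gamma(1,2)=3/4$, $\gamma(1,3)=\gamma(1,\infty)=2/3$, and $\gamma(p,\infty)=(p+1)/(p+2)$ for integers $p\ge1$. The next result says that the worst case over all networks is the throughput of this one auxiliary arc.

**Proposition 2.** *The infimum of $\bar g(N)/\bar f(N)$ over networks with $\bar f(N)>0$ and all lifetimes in $[\alpha,\beta]$ is $\gamma(\alpha,\beta)$.*

*Proof.* Let $z$ be a maximum static flow for the capacities $\rho(u_a,C_a)$, and let $|z|$ be its value. Applying the single-arc bound to the arcs of a minimum cut gives $\bar f(N)\le|z|$. The function $\rho(\ell)$ is non-decreasing and $\rho(\ell)/\ell$ is non-increasing. Hence $u^*z_a\le u_a$ and $C^*z_a\le C_a$ for all $a$, and
$$\phi(k)\ge\min\{ku^*,C^*\}\,|z|.\tag{9}$$
Lemma 1 gives $\bar g(N)\ge\gamma(\alpha,\beta)\bar f(N)$.

For the converse, let $\ell\ge1$ be rational and let $j$ attain the maximum in $\rho(\ell)$. Take $j+1$ parallel new arcs, each with capacity $1/\min\{j,\ell\}$ and lifetime $\ell$. This bundle has total capacity $1/\rho(\ell)$ and total inventory bound $\ell/\rho(\ell)$. If its arcs are repaired in rotation and every working arc carries $1/j$, then the bundle carries one unit in every period.

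Place the bundles for $\ell=\alpha$ and $\ell=\beta$ in series. The resulting network has $\bar f\ge1$ and $\phi(k)\le\min\{ku^*,C^*\}$, so $\bar g\le\gamma(\alpha,\beta)$. For $\beta=\infty$, let the second lifetime tend to infinity. $\square$

For finite horizons, let $\gamma_T=2/3-1/(3T)$ if $T\equiv2\pmod3$, and $\gamma_T=2/3$ otherwise.

**Proposition 3.** *(a) Every new network satisfies $g(N,T)\ge\frac23f(N,T)$, and this is tight for $T=3$.*

*(b) For $T\ge2$, the infimum of $g(N,T)/f(N,T)$ over networks with $f(N,T)>0$ is $\gamma_T$. It is approached by acyclic networks with positive initial inventories.*

*Proof.* In two consecutive periods arc $a$ carries at most $\min\{2u_a,C_a\}$, whether or not it is repaired in one of them. For the inequality in (a), take an optimal solution and close the residue class modulo 3 that carries the least flow. All other repairs can then be cancelled.

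For (b), put $p=\phi_\sigma(1)$, $q=\phi(1)$ and $r=\phi(2)$, so that $p\le q$ and $r\le2q$. Every solution has $F_1\le p$, $F_t\le q$ and $F_t+F_{t+1}\le r$. Summing over the consecutive pairs in $[1,T]$, or over those in $[2,T]$, gives
$$2f\le p+q+(T-1)r,\qquad 2f\le2p+2q+(T-2)r.$$
Let $i,j\ge0$ be integers. By Lemma 1, $g\ge iq+jr$ if $2i+3j=T$, and $g\ge p+iq+jr$ if $2i+3j=T-1$. There are three cases.

- If $T=3k$, then $2f\le2kr+\bigl(p+q+(k-1)r\bigr)\le3g$.
- If $T=3k+1$, then $2f\le2(p+kr)+\bigl(2q+(k-1)r\bigr)\le3g$.
- If $T=3k+2$, then $p\le q$ and $2q\ge r$ give
$$\frac gf\ge\frac{2q+2kr}{2q+(3k+1)r}\ge\frac{2k+1}{3k+2}=\gamma_T.$$

For tightness, take two parallel arcs with $u=C=1$, followed by one arc with $u=1$ and $C=\sigma=T$. The parallel arcs can work in alternate periods, while $\phi(k)\le\min\{k,2\}\le\frac23(k+1)$. For integer initial inventories, $g$ is an integer by Lemma 1. That lemma gives the following bounds for three choices of initial inventories on the parallel arcs.

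- With $(1,1)$ and $T=3$, we have $f=3$ and $g\le2$. This completes (a).
- With $(1,0)$, we have $f=T$ and $g\le\lfloor(2T+1)/3\rfloor$. This gives $\gamma_T$ for $T\not\equiv1\pmod3$.
- With $(0,0)$, we have $f=T-1$ and $g\le\lfloor2T/3\rfloor$. This gives $\gamma_T$ for $T\equiv1\pmod3$.

Raising the zero inventories to a small $\varepsilon>0$ does not decrease $f$, and it increases $g$ by at most $2\varepsilon$. $\square$

## 3 HARDNESS OF APPROXIMATION

We use the hardness of Label Cover, which follows from Arora et al. (1998) and Raz (1998). For the regular form below, see Feige (1998). An instance is a bipartite graph with sides $P$ and $Q$, together with a map $\pi_{pq}:[L]\to[L]$ for every edge $pq$. Vertices on the same side have the same positive degree. A labelling $c:P\cup Q\to[L]$ *satisfies* the edge $pq$ if $\pi_{pq}(c(p))=c(q)$.

**Theorem 1.** *For every $\delta>0$ there is an $L$ for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most a fraction $\delta$ of the edges.*

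The next lemma is not new; Guruswami and Lee (2018) prove much sharper results of this kind. The form we need has a short proof by the standard long code argument, which we include.

**Lemma 2.** *For every integer $k\ge2$ there are $K$ and $\eta>0$ with the following property. Given a set $V$ and a non-empty multiset $E$ of hyperedges, each with between $1$ and $K$ vertices, it is NP-hard to distinguish between these cases.*

*YES: $V$ can be partitioned into classes $V_1,\dots,V_k$ of equal size, each of which meets every hyperedge.*

*NO: every set of at least $|V|/k$ vertices contains at least $\eta|E|$ hyperedges.*

*Proof.* Apply Theorem 1 with $\delta=1/(8k^6)$, and let $V=P\times[k]^L$. For a non-empty set $W\subseteq[k]^L$, let $\Lambda(W)$ be the set of coordinates $i$ with $\{w_i:w\in W\}\ne[k]$. A *triple* $(q,p,p')$ consists of $q\in Q$ and two neighbours of $q$, possibly equal. For every triple and all non-empty $W,W'\subseteq[k]^L$ with
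$$\pi_{pq}(\Lambda(W))\cap\pi_{p'q}(\Lambda(W'))=\emptyset,\tag{10}$$
create the hyperedge $(\{p\}\times W)\cup(\{p'\}\times W')$. We can take $K=2k^L$, and each triple creates between $1$ and $2^K$ hyperedges.

Suppose that $c$ satisfies all edges, and put $V_j=\{(p,w):w_{c(p)}=j\}$. If a hyperedge misses $V_j$, then $c(p)\in\Lambda(W)$ and $c(p')\in\Lambda(W')$. Both labels are mapped to $c(q)$, which contradicts (10).

Now suppose that no labelling satisfies more than a fraction $\delta$ of the edges, and let $I\subseteq V$ with $|I|\ge|V|/k$. Call $p$ *dense* if $I_p=\{w:(p,w)\in I\}$ has density at least $1/(2k)$ in $[k]^L$. At least a fraction $1/(2k)$ of $P$ is dense. By regularity and the Cauchy–Schwarz inequality, $p$ and $p'$ are both dense in at least a fraction $1/(4k^2)$ of the triples. For dense $p$ we have $(1-1/k)^{|\Lambda(I_p)|}\ge1/(2k)$, and so $|\Lambda(I_p)|\le k\ln(2k)\le k^2$.

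Let $\xi$ be the fraction of triples in which $p$ and $p'$ are dense and (10) fails for $(I_p,I_{p'})$. Label each dense $p$ by a random element of $\Lambda(I_p)$. Independently, let each $q$ pick a random neighbour $p'$ and take the image under $\pi_{p'q}$ of a random element of $\Lambda(I_{p'})$. Use arbitrary labels where these rules do not apply. The expected fraction of satisfied edges is at least $\xi/k^4$, so $\xi\le1/(8k^2)$.

Hence at least a fraction $1/(8k^2)$ of the triples create a hyperedge inside $I$, and we can take $\eta=2^{-K}/(8k^2)$. $\square$

We now describe the reduction. Fix $T$ and an acyclic network $B$ with arc set $A\neq\emptyset$, in which every arc lies on an $o$–$d$ path and has positive initial inventory. Scale $B$ so that $f(B,T)=1$. Fix $k\ge3$, let $(V,E)$ be as in Lemma 2, and put
$$\mu=\min_{a\in A}\min\{1,u_a,\sigma_a\},\qquad\tau=\frac{\mu}{kK},\qquad\lambda_v=\frac{k}{(k-2)|V|}+\frac{\deg v}{kK|E|}\quad(v\in V).$$
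A *wire* is a fixed arc of $B$ multiplied by $1/\mu$. It can carry any flows of total at most one without repair. On the index set $\{0\}\cup(E\times A)$ define the weights
$$\omega_0=1-\tau,\qquad\omega_{e,a}=\frac{\tau}{|E||A|}.$$
These sum to one. Given a network $M$, we build a network $\Gamma(M)$ in three steps.

1. For every $v\in V$ take a copy $B_v$ of $\lambda_vB$. Identify the origins of these copies as the new origin, and their destinations as a node $b_0$. Subdivide every arc of $B_v$ by a *midpoint*. The first half keeps the data of the arc, and the second half is a wire.
2. For every $(e,a)\in E\times A$ add a node $b_{e,a}$. For every $v\in e$, add a wire from the midpoint of $a$ in $B_v$ to $b_{e,a}$.
3. For every index $i$, join $b_i$ to the new destination by a copy of $\omega_iM$.

By "arc $a$ of $B_v$" we mean its first half. Node $b_{e,a}$ receives no flow in a period in which arc $a$ is under repair in all copies $B_v$ with $v\in e$. Every solution for $\Gamma(M)$ has a throughput vector of the form
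$$F=\sum_i\omega_iF^i,\tag{11}$$
where $\omega_iF^i$ is the flow through $b_i$ and $F^i$ is a throughput vector of $M$. Let $N_0=B$ and $N_{j+1}=\Gamma(N_j)$. By (11) and induction, $f(N_j,T)\le1$ for all $j$.

**Lemma 3.** *In the YES case, $f(N_j,T)=1$ for all $j$.*

*Proof.* Fix an optimal solution for $B$, with throughput vector $F^*$. We show by induction that $F^*$ is a throughput vector of $N_j$. For the induction step, it suffices to deliver $\omega_iF^*$ to every $b_i$.

There are $(k-2)|V|/k$ vertices outside $V_1\cup V_2$. In each of their copies, run the fixed solution multiplied by $(1-\tau)k/((k-2)|V|)\le\lambda_v$. This delivers $\omega_0F^*$ to $b_0$.

For each $e$, choose one vertex in $e\cap V_1$ for the odd periods and one in $e\cap V_2$ for the even periods. In period $t$, send $\omega_{e,a}F^*_t$ through the chosen copy to the midpoint of $a$, and from there to $b_{e,a}$. Over the whole horizon, a copy $B_v$ with $v\in V_1\cup V_2$ carries at most $\tau\deg v/|E|\le\mu\lambda_v$, so it needs no repair. The network is acyclic and the total throughput is one, so the wires need no repair either. $\square$

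In the NO case, the vectors $F^i$ can be nearly equal only if most copies of $B$ are nearly synchronised. We measure the spread of a solution by
$$D=\sum_i\omega_i\|F^i-F\|^2,$$
with the Euclidean norm, and we put
$$\zeta=\frac{\tau\eta}{|A|k^2},\qquad\varepsilon_k=\frac{|A|T+T+5}{k-2}.$$

**Lemma 4.** *In the NO case, every solution for $N_{j+1}$ with $D<\zeta$ has value at most $g(B,T)+\varepsilon_k$.*

*Proof.* Call period $t$ *busy* if $F_t\ge1/k$. For busy $t$ and $a\in A$, let $I_{a,t}$ be the set of $v$ such that arc $a$ of $B_v$ is under repair in period $t$. If $|I_{a,t}|\ge|V|/k$, then $F^{e,a}_t=0$ for at least $\eta|E|$ hyperedges $e$. This gives
$$D\ge\eta|E|\cdot\frac{\tau}{|E||A|}\cdot\frac1{k^2}=\zeta,$$
a contradiction. So the union $I$ of the sets $I_{a,t}$ has at most $|A|T|V|/k$ elements. Since $\sum_v\deg v\le K|E|$, we obtain
$$\sum_{v\in I}\lambda_v\le\frac{|A|T+1}{k-2},\qquad\sum_{v\in V}\lambda_v\le1+\frac3{k-2}.$$

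Decompose the flow in every period into paths. A path through $b_0$ reaches it inside a single copy $B_v$. These paths, together with the repair periods of $B_v$, form a solution for $\lambda_vB$, so they carry at most $\lambda_v$ in total. If $v\notin I$, this solution has no repair in a busy period. Deleting its flow in the other periods and applying Observation 1 shows that it carries at most $\lambda_vg(B,T)$ in the busy periods.

The periods that are not busy contribute at most $T/k$. The nodes $b_{e,a}$ contribute at most $\tau\le1/k$, because $f(N_j,T)\le1$. Using $g(B,T)\le1$, the total is at most
$$\frac{T+1}{k}+\frac{|A|T+1}{k-2}+\left(1+\frac3{k-2}\right)g(B,T)\le g(B,T)+\varepsilon_k.\qquad\square$$

A large spread need not cost any throughput in one step. It does, however, lower a strictly convex potential, and this can happen only a bounded number of times.

**Proposition 4.** *Fix $T$, $\varepsilon>0$ and an acyclic network $B$ in which every arc lies on an $o$–$d$ path and has positive initial inventory. Suppose that $g(B,T)+\varepsilon<f(B,T)$. For acyclic networks $N$ whose arcs are multiples of arcs of $B$, it is NP-hard to distinguish between*
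$$f(N,T)=f(B,T)\qquad\text{and}\qquad f(N,T)\le g(B,T)+\varepsilon.$$

*Proof.* By scaling we may assume that $f(B,T)=1$. Choose $k$ with $\varepsilon_k+1/k\le\varepsilon$. The YES case is Lemma 3. In the NO case, put
$$H(F)=\sum_{t\in[T]}F_t+\frac1k\|F\|^2,$$
and let $H_j$ be the supremum of $H$ over the throughput vectors of $N_j$. These vectors are non-negative with sum at most one, so $\|F\|^2\le1$ and $H_0\le2$.

Consider a solution for $N_{j+1}$. If $D<\zeta$, then $H(F)\le g(B,T)+\varepsilon$ by Lemma 4. If $D\ge\zeta$, then (11) gives
$$H(F)=\sum_i\omega_iH(F^i)-\frac Dk\le H_j-\frac\zeta k.$$
Thus $H_{j+1}\le\max\{g(B,T)+\varepsilon,\ H_j-\zeta/k\}$. For $n=\lceil2k/\zeta\rceil$ it follows that
$$f(N_n,T)\le H_n\le g(B,T)+\varepsilon.$$
The number $n$ depends only on $B$, $T$ and $\varepsilon$. Hence $N=N_n$ can be built from $(V,E)$ in polynomial time. $\square$

**Proposition 5.** *Synchronised solutions achieve each of the following ratios in polynomial time, and achieving any larger constant ratio is NP-hard:*

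*(a) $\gamma_T$ for $f(N,T)$, for every fixed $T\ge2$;*

*(b) $2/3$ for $f(N,T)$ on new networks, with $T$ given in binary;*

*(c) $\gamma(\alpha,\beta)$ for $\bar f(N)$ on networks with lifetimes in a fixed range $[\alpha,\beta]$.*

*Proof.* The algorithms for (a) and (b) come from Propositions 1 and 3. For (c), take the $k$ that attains the maximum in $\rho(u^*,C^*)$ and return $\phi(k)/(k+1)$. This has the required ratio by (9).

For the hardness in (a) and (b), apply Proposition 4 to the examples in Proposition 3.

In (c) we may assume that $\gamma(\alpha,\beta)<1$. Let $B$ be one of the new networks constructed in Proposition 2, with $\bar g(B)/\bar f(B)$ close to $\gamma(\alpha,\beta)$. Apply Proposition 4 with $\varepsilon=1$ and a large fixed $T$. The network $N$ is new and has the same lifetimes as $B$. By (7), the two cases give
$$\bar f(N)\ge\frac{T}{T+1}\,\bar f(B)\qquad\text{and}\qquad\bar f(N)\le\frac{(T+1)\bar g(B)+1}{T}.$$
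The ratio of the second bound to the first tends to $\bar g(B)/\bar f(B)$ as $T\to\infty$. $\square$

In particular, it is NP-hard to beat $2/3$ by a constant for the long-run throughput even if every arc has $C_a=u_a$ or $C_a=3u_a$.

The proof of Proposition 4 uses only three properties of the arc model:

- feasible flows scale with the data, and can be reduced without changing the repair periods;
- every arc of $B$ can carry any flows of total at most $\mu$ that are confined to the odd periods, or to the even periods;
- wires exist.

It therefore applies to other models with these properties. There, $g(B,T)$ is to be read as the largest value of a solution whose repairs all lie in periods without flow.

**Proposition 6.** *(a) Consider the problem of Boland et al. (2014), in which there are no inventories and each arc in a given set $J$ is shut for exactly one period. For every fixed $T\ge2$, achieving a constant ratio larger than $(T-1)/T$ is NP-hard.*

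*(b) Suppose that repair is capacitated, so that (5) becomes $0\le x_{a,t}\le R_ay_{a,t}$ for given $0<R_a\le C_a$. Then ratio $1/2$ for $\bar f$ can be achieved in polynomial time, and achieving any larger constant ratio is NP-hard.*

*Proof.* (a) Let $B$ be the tight example of Boland et al. (2014): two parallel arcs in $J$ followed by one arc outside $J$, all of capacity $1/T$. Then $f(B,T)=1$ and $g(B,T)=(T-1)/T$. Arcs outside $J$ of capacity one serve as wires. An arc of $J$ that is used only in odd periods can be shut in period 2, and one used only in even periods can be shut in period 1. So the three properties hold with $\mu=1/T$.

(b) Let $z$ be a maximum static flow for the capacities $\min\{u_a,R_a\}$. In $T$ periods arc $a$ carries at most $\min\{Tu_a,\ C_a+TR_a\}$, so $\bar f\le|z|$. Alternating a closed period with the flow $z$ achieves $|z|/2$.

For the hardness, let $B$ consist of two bundles in series, each with $n+1$ parallel new arcs. The arcs of the first have $u=C=1$ and $R=1/n$, and those of the second have $u=1/n$ and $C=R=1$. The three properties hold as before, with $R_a$ scaled along with the other data. Using the first bundle in rotation and repairing the second in rotation gives $f(B,T)\ge T$.

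Suppose that a solution has flow in $m$ periods and repairs only in the others. Its value is at most $(1+1/n)m$, and also at most $n+1+(1+1/n)(T-m)$. Hence
$$g(B,T)\le\tfrac12\bigl((1+1/n)T+n+1\bigr).$$
Any network made of multiples of these arcs is renewed by $n$ closed periods. It therefore satisfies $f(N,T)/(T+n)\le\bar f(N)\le f(N,T)/T$. Now argue as in Proposition 5(c), choosing first $n$ and then $T$ large. $\square$

## 4 NETWORKS OF BOUNDED TREEWIDTH

The worst examples for synchronisation have only three nodes. The hard instances, in contrast, must have unbounded treewidth unless P = NP. The proof combines rounding and dynamic programming, as in Boland et al. (2016), with the shifting technique of Baker (1994).

**Proposition 7.** *Fix $w$ and $\varepsilon>0$. If the underlying graph of $N$ has treewidth at most $w$, then ratio $1-\varepsilon$ for $f(N,T)$ and for $\bar f(N)$ can be achieved in time polynomial in $\log T$ and the size of $N$.*

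*Proof.* Let $h=\lceil2/\varepsilon\rceil$, and first suppose that $T\le h$. We have $g\le f\le2g$ by Proposition 3(b), and $f=g$ if $T=1$. Assume that $g>0$ and put $\Delta=g/(hT|A|)$. In each period of an optimal solution, discard flow on cycles, decompose the rest into at most $|A|$ paths, and round the path flows down to multiples of $\Delta$. This loses at most $f/h$.

Every arc flow is now $\Delta$ times an integer between $0$ and $2hT|A|$. So each arc has polynomially many candidate flow vectors, and each candidate can be tested by placing a repair at every zero. The best choice that satisfies flow conservation is found by dynamic programming over a tree decomposition. The state of a bag records, for each of its nodes and each period, the net inflow from the arcs processed so far. It has at most $(w+1)h$ entries, each with polynomially many values.

For $T>h$, closing a suitable residue class modulo $h$ loses at most $f/h$. For each of the $h$ classes, the other periods form an initial block, a number of identical full blocks and a final block. All blocks but the first start with a new network. We solve these three short problems as above and keep the best class. The ratio is at least $(1-1/h)^2\ge1-\varepsilon$. For $\bar f$, use (7) with $T=h$. $\square$

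## 5 CONCLUSIONS

With unlimited crews, a network can be maintained as if it were a single arc, and the best such plan is easy to compute. We determined exactly how much this can lose, for every horizon and, in the long run, for every range of lifetimes. Staggered repairs can raise the long-run throughput by one half. Nevertheless, unless P = NP, no polynomial-time algorithm has a better constant guarantee on general networks than the synchronised plan.

Two questions remain open. The first is the best ratio for planar networks, which neither Proposition 4 nor Proposition 7 settles. The second is the best ratio when the number of crews is limited, so that synchronised solutions are no longer feasible.
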